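# HOW MUCH CAN A LINEAR ESTIMATE OF A NORMAL MEAN VECTOR BE IMPROVED?

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that we observe a $p\times1$ normal vector $y$ with unknown mean $\theta$ and covariance matrix $I$, and judge an estimate $\delta$ by its risk $\rho(\theta,\delta)=E_\theta|\delta(y)-\theta|^2$. Cohen [7] showed that the admissible estimates $Gy$ are those for which $G$ is symmetric, has its characteristic roots in $[0,1]$, and has no more than two unit roots. In every other case he exhibited a better estimate. We ask how much can be gained by an arbitrary estimate which is nowhere worse than $Gy$. We give matching upper and lower bounds for the gain over the whole space, over a region, and at a point.

For every real $G$, the largest gain attainable at all $\theta$ simultaneously is an explicit number $\varepsilon$. When $\|I-G\|\le1$ it is attained by Cohen's symmetrized estimate. Next consider a region in which $k$ linear functions of $\theta$ lie in a centered ellipsoid that is, on average, no narrower than the noise. We determine the largest gain attainable throughout the region, up to factors which depend on $k$ but not on $p$ or $G$ (Theorem 2.1).

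This reveals a second threshold beyond Cohen's. Whittaker's graduation [16] of order $r$ has $r$ unit roots, and so is inadmissible for $r\ge3$. Suppose the series is $N$ bandwidths long, and we want a gain whenever the local polynomial trend of $\theta$ in a given window of one bandwidth is at the noise level. The best possible gain is of order $N^{-3/2}$ for $r=3$ and $1/\log N$ for $r=4$. It stays away from zero as $N\to\infty$ exactly when $r\ge5$ (Theorem 2.2).

At a single point far more can be gained. Let $G=\operatorname{diag}(1,1,1,\frac12,\dots,\frac12)$, whose risk at the origin is $(p+9)/4$. The James–Stein [11] correction used in [7] lowers this by at most 3. With one unit root fewer, no improvement would exist. Nevertheless, among estimates which are nowhere worse than $Gy$, the least risk at the origin is
$$\exp\{-(\tfrac16-\tfrac12\log\tfrac43)p+o(p)\}.$$
Theorem 2.3 gives the exact exponent as the risk of $Gy$ at the point tends to infinity. It applies at the origin, and at every point when $\|I-G\|\le1$. It requires either three or more unit roots, or an $\varepsilon$ which is not exponentially small in that risk.

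The extensions of Cohen's theorem by Rao [14] and Mandelbaum [13] decide whether an improvement exists, as does the recurrence criterion of Brown [4]. The closest quantitative work known to us concerns $G=I$. Hodges and Lehmann [10] and Bickel [3] trade maximum risk for performance at favored parameter values, Berger [2] directs the Stein effect toward a chosen region, and the minimax family of Baranchik [1] contains an estimate with exponentially small risk at the origin. We know of no earlier matching bounds over a region or at a point for general $G$.

Several of our tools are borrowed. The proof of Theorem 2.1 uses Brown's diffusion, Stein's unbiased estimate of risk [15], and the weighted priors of Brown and Hwang [5]. In Theorem 2.3 we mix two estimates with weights depending on the data, as do George [9], Leung and Barron [12], and Dalalyan and Salmon [8]. The inequalities in [8] and [12] carry an additive remainder, so they give neither domination when $\varepsilon=0$ nor a risk tending to zero. Our lower bound at a point is a change of measure in the spirit of Brown and Low [6].

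The three theorems are proved in Section 2. Section 3 contains some consequences and discusses the restrictions.

**2. Main results.** Let $H=[(I-G)'(I-G)]^{1/2}$, so that Cohen's symmetrized matrix is $I-H$. Let $S$ be obtained from $H$ by lowering to one every root which exceeds one. Put $G_0=I-S$ and
$$\varepsilon=\operatorname{tr}G'G-\operatorname{tr}G_0^2=2[\operatorname{tr}H-\operatorname{tr}(I-G)]+\operatorname{tr}(H-S)^2 .$$
Since $\operatorname{tr}H\ge\operatorname{tr}(I-G)$, with equality only if $H=I-G$, we have $\varepsilon\ge0$. Equality holds exactly when $G$ is symmetric with roots in $[0,1]$. From $\rho(\theta,Gy)=\operatorname{tr}G'G+|H\theta|^2$ we get
$$\rho(\theta,Gy)=\rho(\theta,G_0y)+\varepsilon+\theta'(H^2-S^2)\theta, \tag{2.1}$$
where the last term is nonnegative. By the number of unit roots of $G$ we mean the dimension of the null space of $I-G$, which is also the null space of $S$.

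Let $\mathcal D$ be the class of all estimates $\delta$ with $\rho(\theta,\delta)\le\rho(\theta,Gy)$ for every $\theta\in\mathbb R^p$. By convexity we need not consider randomized estimates. The largest gain attainable throughout a set $\Omega$ is
$$\Gamma(\Omega)=\sup_{\delta\in\mathcal D}\ \inf_{\theta\in\Omega}\ [\rho(\theta,Gy)-\rho(\theta,\delta)].$$

We use Stein's identity [15] in the following form. If $\delta$ is continuously differentiable and its derivatives are bounded by a polynomial, then $\rho(\theta,\delta)=E_\theta\hat\rho(\delta)$, where $\hat\rho(\delta)=|\delta-y|^2+2\operatorname{div}\delta-p$. In particular,
$$\hat\rho(G_0y+\gamma)-\hat\rho(G_0y)=|\gamma|^2-2\gamma'Sy+2\operatorname{div}\gamma. \tag{2.2}$$

THEOREM 2.1. *Let $G$ be any real $p\times p$ matrix. Then $\Gamma(\mathbb R^p)=\varepsilon$. Further, let $B$ be a $k\times p$ matrix with $\operatorname{tr}BB'\le k$, let $\Omega=\{\theta:|B\theta|^2\le k\}$, and put*
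$$C_t=2\int_0^tBe^{-2sS}B'\,ds,\qquad J=\int_0^\infty e^{-\varepsilon t/4}\det(I+C_t)^{-1/2}\,dt .$$
*Then, with $1/\infty=0$,*
$$4e^{-k}/J\ \le\ \Gamma(\Omega)\ \le\ 8e^{4k}/J. \tag{2.3}$$

PROOF. We first construct estimates which attain the lower bounds, and then show that no estimate exceeds the upper bounds. Both parts rest on the following lemma, in which $V(x)=\exp(-|Bx|^2/2)$.

LEMMA 2.1. *Let $S$ be any symmetric matrix with roots in $[0,1]$, let $K$ be $I$ or $I-S$, and let $\lambda\ge0$. Define*
$$C_t^K=2\int_0^tBKe^{-2sS}B'\,ds,\qquad q_t(x)=x'e^{-tS}B'(I+C_t^K)^{-1}Be^{-tS}x,$$
$$f(x)=\int_0^\infty e^{-\lambda t}\det(I+C_t^K)^{-1/2}e^{-q_t(x)/2}\,dt .$$
*Suppose $f(0)<\infty$. Then $0<f\le f(0)$. The first and second derivatives of $f$ are bounded, and their ratios to $f$ are bounded by a polynomial. Moreover,*
$$\operatorname{tr}(K\nabla^2f)-x'S\nabla f=\lambda f-V. \tag{2.4}$$

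PROOF. Write the integrand as $e^{-\lambda t}V_t(x)$. A normal integral gives $V_t(x)=EV(e^{-tS}x+\xi_t)$, where $\xi_t$ is centered normal with covariance $2\int_0^tKe^{-2sS}ds$. Thus $V_t$ satisfies the Ornstein–Uhlenbeck equation
$$\partial_tV_t=\operatorname{tr}(K\nabla^2V_t)-x'S\nabla V_t,\qquad V_0=V.$$
The matrix of $q_t$ is nonnegative definite with norm at most $\|B\|^2$. This gives the stated bounds and permits differentiation under the integral. Now integrate by parts in $t$. The term at infinity vanishes because $e^{-\lambda t}V_t(0)$ is nonincreasing and integrable. This gives (2.4) and proves the lemma.

We turn to the first part of the proof of the theorem. By (2.1), $G_0y$ gains at least $\varepsilon$ everywhere. If $J<\infty$, apply the lemma with $K=I$ and $\lambda=\varepsilon/4$, so that $f(0)=J$, and set
$$\delta(y)=G_0y+2\nabla f(y)/f(y).$$
By (2.2) and (2.4),
$$\hat\rho(\delta)-\hat\rho(G_0y)=4(\operatorname{tr}\nabla^2f-y'S\nabla f)/f=\varepsilon-4V/f .$$
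Hence (2.1) and Jensen's inequality yield
$$\rho(\theta,Gy)-\rho(\theta,\delta)\ \ge\ 4E_\theta V(y)/J\ \ge\ (4/J)\exp\{-(|B\theta|^2+k)/2\}.$$
So $\delta\in\mathcal D$, and the left inequality in (2.3) holds.

For the second part, fix $0<\eta<1$. Let $S_\eta$ be obtained from $S$ by raising to $\eta$ every smaller root. Put $K=I-S_\eta$ and $4\lambda=\varepsilon+2\eta p$. Let $\pi$ be the normal prior with mean zero and covariance $\Sigma=KS_\eta^{-1}$. The posterior distribution is then normal with mean $Ky$ and covariance $K$.

On the support of $\pi$ the last term of (2.1) vanishes. Also $|S\theta|\le|S_\eta\theta|$ and $\operatorname{tr}G_0^2\le\operatorname{tr}K^2+2\eta p$. Therefore, on that support,
$$\rho(\theta,Gy)\le\rho(\theta,Ky)+4\lambda. \tag{2.5}$$
Since $Ky$ is Bayes for $\pi$, this shows that $\Gamma(\mathbb R^p)\le4\lambda$. Letting $\eta\to0$ gives $\Gamma(\mathbb R^p)=\varepsilon$.

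Now let $f$ be the function of Lemma 2.1 formed from $S_\eta$, $K$ and $\lambda$. Suppose that $\delta=Ky+\gamma(y)$ belongs to $\mathcal D$ and gains at least $c\ge0$ on $\Omega$. Its Bayes risk is finite. Integration by parts in the posterior distribution gives
$$\begin{aligned}\int[\rho(\theta,Ky)-\rho(\theta,\delta)]f^2\,d\pi&=E\{f^2(\theta)[2\gamma'(\theta-Ky)-|\gamma|^2]\}\\&=E\{4f\gamma'K\nabla f-f^2|\gamma|^2\}\le4\int|K\nabla f|^2d\pi .\end{aligned}$$
We use (2.5) and $K^2\le K$, integrate by parts in the prior, and apply (2.4). The result is
$$c\int_\Omega f^2d\pi\le4\int(\nabla f'K\nabla f+\lambda f^2)\,d\pi=4\int fV\,d\pi\le4f(0)\int V\,d\pi. \tag{2.6}$$

It remains to show that $f$ is, on average over $\Omega$, comparable with $f(0)$, uniformly in $p$ and $G$. Let $\nu$ be the probability distribution proportional to $V\,d\pi$. It is centered normal with covariance
$$\Sigma_\nu=\Sigma^{1/2}(I+\Sigma^{1/2}B'B\Sigma^{1/2})^{-1}\Sigma^{1/2},$$
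so that $\Sigma_\nu\le\Sigma$ and $B\Sigma_\nu B'\le I$. In particular $\nu(\Omega)\ge P(\chi_k^2\le k)\ge\frac12$. Write
$$Be^{-tS_\eta}\theta=B\theta-B(I-e^{-tS_\eta})\theta .$$
Under $\nu$ the first term has covariance at most $I$. The second has covariance at most
$$B(I-e^{-tS_\eta})^2KS_\eta^{-1}B'\le B(I-e^{-2tS_\eta})KS_\eta^{-1}B'=C_t^K .$$
Their difference thus has covariance at most $2(I+C_t^K)$. It follows that $E_\nu q_t\le2k$, and so $E_\nu(q_t\mid\Omega)\le4k$, for every $t$. Jensen's inequality gives $E_\nu(f\mid\Omega)\ge e^{-2k}f(0)$. Since $V\le1$,
$$\int_\Omega f^2d\pi\ \ge\ \tfrac12e^{-4k}f(0)^2\int V\,d\pi .$$
Comparison with (2.6) shows that $c\le8e^{4k}/f(0)$. Finally, $K\le I$ and Fatou's lemma give $\liminf_{\eta\to0}f(0)\ge J$. This proves Theorem 2.1.

We apply the theorem to graduation. Let $r\le h<p$ be positive integers, and let $D$ be the $(p-r)\times p$ matrix of $r$th differences. Graduation of order $r$ and bandwidth $h$ minimizes $|y-\theta|^2+h^{2r}|D\theta|^2$, and so has
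$$G=(I+h^{2r}D'D)^{-1}.$$
Fix any window of $h$ consecutive indices. Let the $r$ rows of $B$ be an orthonormal basis for the vectors which vanish off the window and agree on it with a polynomial of degree less than $r$. Then $\Omega=\{|B\theta|^2\le r\}$ is the set where the polynomial fitted to $\theta$ on the window has sum of squares no larger than that expected from noise alone. The James–Stein correction guarantees no positive gain on $\Omega$, since $\theta$ is unrestricted off the window.

In the next theorem and its proof, the constants implied by $\asymp$ and $\lesssim$ depend only on $r$.

THEOREM 2.2. *For this $G$ and $\Omega$, put $N=p/h$. Then $\Gamma(\Omega)=0$ for $r\le2$, and*
$$\Gamma(\Omega)\asymp\begin{cases}N^{-3/2},&r=3,\\ (1+\log N)^{-1},&r=4,\\ 1,&r\ge5.\end{cases}$$

PROOF. Here $\varepsilon=0$. We shall show that for $t\ge1$,
$$\det(I+C_t)\asymp t^r(L/h)^{-r^2},\qquad L=\min(p,\,ht^{1/(2r)}). \tag{2.7}$$

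To a root $x$ of $h^{2r}D'D$ corresponds the root $a=x/(1+x)$ of $S$, and
$$1+2\int_0^te^{-2sa}ds\asymp1+(x+1/t)^{-1}.$$
As $BB'=I$, it follows that $I+C_t\asymp I+B(h^{2r}D'D+I/t)^{-1}B'$ as quadratic forms. The inverse of the latter matrix has the quadratic form
$$F(c)=\min_\theta\{|c-B\theta|^2+h^{2r}|D\theta|^2+|\theta|^2/t\}.$$

Let $i_0$ be the first index in the window, and put
$$P_\alpha(i)=h^{-1/2}\sum_{j=0}^{r-1}\alpha_j\Big(\frac{i-i_0}{h}\Big)^j,\qquad \Psi(\alpha)=\sum_{j=0}^{r-1}\alpha_j^2(L/h)^{2j+1}.$$
After rescaling, the mean square of a polynomial of degree less than $r$ over $r$ or more equally spaced points is uniformly comparable with the sum of its squared coefficients. Hence $|BP_\alpha|\asymp|\alpha|$. Likewise, the sum of $P_\alpha(i)^2$ over any $\lceil L\rceil$ consecutive indices containing the window is of order $\Psi(\alpha)$. Thus (2.7) will follow from
$$F(BP_\alpha)\asymp\Psi(\alpha)/t. \tag{2.8}$$

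For the upper bound, take $\theta=P_\alpha$ if $L=p$. Otherwise take $\theta_i=P_\alpha(i)\chi((i-i_0)/L)$, where $\chi$ is a fixed smooth function equal to one on $[-1,1]$ and zero off $[-2,2]$. In both cases $B\theta=BP_\alpha$ and $|\theta|^2\lesssim\Psi(\alpha)$. In the first case $D\theta=0$. In the second, $h^{2r}|D\theta|^2\lesssim(h/L)^{2r}\Psi(\alpha)=\Psi(\alpha)/t$.

For the lower bound, let $\theta$ attain the minimum $F=F(BP_\alpha)$, and let $P_\beta$ agree with $\theta$ at the first $r$ indices of the window. On any $m$ consecutive indices containing the window, $r$ successive summations show that $\theta-P_\beta$ has sum of squares at most $m^{2r}|D\theta|^2$.

Taking $m=h$ gives $|\alpha-\beta|^2\lesssim F$. Since $(L/h)^{2r}\le t$, this implies $\Psi(\alpha-\beta)\lesssim tF$. Taking $m=\lceil L\rceil$ gives
$$\Psi(\beta)\lesssim|\theta|^2+L^{2r}|D\theta|^2\le tF.$$
These two bounds prove (2.8), and hence (2.7).

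The interval $0\le t\le1$ contributes an amount of order one to $J$. Therefore
$$J\asymp1+\int_1^{N^{2r}}t^{-r/4}\,dt+N^{r^2/2}\int_{N^{2r}}^\infty t^{-r/2}\,dt .$$
This is infinite for $r\le2$. It is of order $N^{3/2}$ for $r=3$, $1+\log N$ for $r=4$, and $1$ for $r\ge5$. An application of (2.3) finishes the proof.

We now consider a single point $\theta_0$. Put
$$R=\rho(\theta_0,Gy),\qquad\rho_*=\inf_{\delta\in\mathcal D}\rho(\theta_0,\delta).$$
The answer is governed by a statistic which compares the constant estimate $\theta_0$ with the linear one:
$$T=\hat\rho(\theta_0)-\hat\rho(G_0y)-\varepsilon=|y-\theta_0|^2-|Sy|^2-2\operatorname{tr}G_0-\varepsilon .$$
Define
$$\Lambda(s)=\log E_{\theta_0}e^{sT},\qquad\Lambda^*=-\inf_{s\ge0}\Lambda(s).$$
The function $\Lambda$ is written out in (2.9) below. Let $\sigma=1$ if $G$ has three or more unit roots, and $\sigma=\min(\varepsilon,1)$ otherwise. By Cohen's theorem, $\sigma>0$ exactly when $Gy$ is inadmissible.

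THEOREM 2.3. *Consider any sequence of triples $(p,G,\theta_0)$ in which $Gy$ is inadmissible, $H\theta_0=S\theta_0$, and $G_0$ and $\theta_0$ are not both zero. Suppose that $R\to\infty$ and $\log(1/\sigma)=o(R)$. Then $R/32\le\Lambda^*<\infty$, and*
$$\log\rho_*=-(1+o(1))\,\Lambda^* .$$

The condition $H\theta_0=S\theta_0$ always holds at the origin, and holds everywhere if $\|I-G\|\le1$. In the excluded case $G_0=0$, $\theta_0=0$, we have $\rho_*=0$ by (2.1).

PROOF. We record some properties of $\Lambda$, then construct an estimate, and lastly show that its exponent is the best possible.

Choose coordinates in which $H$ is diagonal. Let $S$ have diagonal elements $a_i$, and put
$$g_i=1-a_i,\qquad\kappa_i=1-a_i^2,\qquad b=S\theta_0,\qquad z=y-\theta_0 .$$
Then $g_i\le\kappa_i\le2g_i$, and (2.1) gives $R=\sum g_i^2+|b|^2+\varepsilon$. Also
$$T=\sum[\kappa_i(z_i^2-1)-2a_ib_iz_i]-R .$$
For $2s\max\kappa_i<1$ it follows that
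$$\Lambda(s)=-sR+\sum\Big[-s\kappa_i-\tfrac12\log(1-2s\kappa_i)+\frac{2s^2a_i^2b_i^2}{1-2s\kappa_i}\Big]. \tag{2.9}$$
For $s\le\frac14$ the sum is at most $\sum(2s^2\kappa_i^2+4s^2b_i^2)\le8s^2R$. The choice $s=\frac1{16}$ gives $\Lambda^*\ge R/32$.

Since $T$ is not constant, (2.9) tends to infinity at the right end of its domain. So it has an interior minimum, at $s_*$ say. The sum has a power series with nonnegative coefficients, so $\Lambda'$ is convex and increases from $-R$ to $0$ on $[0,s_*]$. Consequently
$$s_*R/2\le\Lambda^*\le s_*R. \tag{2.10}$$

For the construction we need the following.

LEMMA 2.2. *Let the estimates $\delta_0,\delta_1$ and the real function $\ell$ be continuously differentiable. Put $\varphi=\tanh^2(\max(\ell,0)/2)$ and $\delta=(1-\varphi)\delta_0+\varphi\delta_1$. Then*
$$\hat\rho(\delta)\le\varphi\,\hat\rho(\delta_1)+(1-\varphi)[\hat\rho(\delta_0)+|\nabla\ell|^2].$$

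PROOF. With $d=\delta_1-\delta_0$, expansion gives
$$\hat\rho(\delta)=\varphi\hat\rho(\delta_1)+(1-\varphi)\hat\rho(\delta_0)-\varphi(1-\varphi)|d|^2+2d'\nabla\varphi .$$
Now $\nabla\varphi=\varphi^{1/2}(1-\varphi)\nabla\ell$, and $2\varphi^{1/2}d'\nabla\ell-\varphi|d|^2\le|\nabla\ell|^2$. This proves the lemma.

If $G$ has three or more unit roots, let $u$ be the projection of $z$ on a three dimensional subspace of the null space of $S$. Otherwise let $u=0$. Put $\delta_0=\theta_0$ and $\delta_1=G_0y-u/(1+|u|^2)$. In the first case the right side of (2.2) equals $-6/(1+|u|^2)+5|u|^2/(1+|u|^2)^2$. So in both cases
$$\hat\rho(\delta_1)\le\hat\rho(G_0y)+\varepsilon-\sigma/(1+|u|^2).$$

Fix $0<\eta<\frac1{16}$, and put $\tau=(80/\eta)^{1/2}$ and $Q=|G_0z|^2+R$. Let $\delta$ be the estimate of Lemma 2.2 with
$$\ell=x+\log\frac{8\tau(1+|u|^2)}{\sigma},\qquad x=1+\frac{T+\eta Q}{\tau}.$$
Since $\nabla T=2(I+S)G_0z-2Sb$, we have
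$$|\nabla(T+\eta Q)|\le6|G_0z|+2R^{1/2}\le(40Q)^{1/2}.$$
The gradient of $\log(1+|u|^2)$ has length at most one. Hence $|\nabla\ell|^2\le\eta Q+2$, and $T+|\nabla\ell|^2\le\tau x$. The lemma now gives
$$\hat\rho(\delta)-\hat\rho(G_0y)-\varepsilon\le(1-\varphi)\tau x-\frac{\varphi\sigma}{1+|u|^2}. \tag{2.11}$$
The right side is nonpositive if $x\le0$. If $x>0$, then $\ell>2$, so $\varphi>\frac12$, while
$$(1-\varphi)\tau x\le4e^{-\ell}\tau x=\frac{\sigma xe^{-x}}{2(1+|u|^2)}\le\frac{\sigma}{2(1+|u|^2)} .$$
Thus (2.11) is nonpositive for all $y$. By Stein's identity and (2.1), $\delta\in\mathcal D$.

We next bound the risk at $\theta_0$. We have $\delta=\theta_0$ unless $\ell>0$. Once $R\ge1$, we also have
$$|\delta-\theta_0|^2\le(|G_0z|+|b|+\tfrac12)^2\le4Q .$$
Let $A$ be the event $|G_0z|^2\le6R$. On $A$ we have $Q\le7R$ and $|u|^2\le6R$. Because $\log(1/\sigma)=o(R)$, far enough along the sequence $A\cap\{\ell>0\}$ is contained in $\{T>-8\eta R\}$. By Markov's inequality and (2.10), the latter event has probability at most
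$$\exp(-\Lambda^*+8\eta s_*R)\le\exp\{-(1-16\eta)\Lambda^*\}.$$

If $G_0=0$, the complement of $A$ is empty. Otherwise let $g=\max g_i$. Then
$$E_{\theta_0}\exp\{|G_0z|^2/(4g^2)\}\le\exp\{R/(2g^2)\},$$
so $P_{\theta_0}(A^c)\le e^{-R/g^2}$. This is at most $e^{-2\Lambda^*}$, since $\Lambda^*\le s_*R\le R/(2g)$. As $E_{\theta_0}Q^2\le9R^2$, the Schwarz inequality yields
$$\rho_*\le28R\,e^{-(1-16\eta)\Lambda^*}+12R\,e^{-\Lambda^*}.$$
Now $R\le32\Lambda^*\to\infty$ and $\eta$ is arbitrary. Hence $\limsup(\log\rho_*)/\Lambda^*\le-1$.

For the converse, give $\theta-\theta_0$ independent normal components with means $\mu_i$ and variances $w_i\ge0$. Let $m$ be the resulting marginal distribution of $y$, and let $Z=\log(dm/dP_{\theta_0})$. Then
$$\begin{aligned}E_mT&=\sum[\kappa_i(\mu_i^2+w_i)-2a_ib_i\mu_i]-R,\\ E_mZ&=\tfrac12\sum[\mu_i^2+w_i-\log(1+w_i)].\end{aligned} \tag{2.12}$$
Begin with $1+w_i=(1-2s_*\kappa_i)^{-1}$ and $\mu_i=-2s_*a_ib_i(1+w_i)$. For this choice $Z=s_*T+\Lambda^*$, so $E_mT=0$ and $E_mZ=\Lambda^*$. Every term of the first sum in (2.12) is nonnegative.

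We change this prior in two steps. Choose $M$, depending only on $\eta$, so that $w\le(1+\eta)[w-\log(1+w)]$ for $w>M$. Whenever $w_i>M$, replace $(\mu_i,w_i)$ by $(\pm(\mu_i^2+w_i)^{1/2},0)$, with the sign chosen to make $b_i\mu_i\le0$. This does not lower $E_mT$, and it multiplies $E_mZ$ by at most $1+\eta$.

Next multiply $\theta-\theta_0$ by $1+\eta$. This multiplies $E_mT+R$ by at least $1+\eta$. It multiplies $E_mZ$ by at most $(1+\eta)^4$, as one sees from $w-\log(1+w)=\int_0^wv(1+v)^{-1}dv$. The final prior therefore satisfies
$$E_mT\ge\eta R,\qquad E_mZ\le(1+\eta)^5\Lambda^*,\qquad w_i\le4M .$$
In a coordinate where the root of $H$ exceeds one, $\kappa_i$, $\theta_{0i}$, $\mu_i$ and $w_i$ all vanish. Hence the last term of (2.1) is zero on the support of this prior.

Below, $C$ denotes constants depending only on $\eta$. Let $\psi=E(\theta-\theta_0\mid y)$. Then
$$E_m|\psi|^2=\sum\Big[\mu_i^2+\frac{w_i^2}{1+w_i}\Big]\le4E_mZ\le C\Lambda^*,$$
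$$\operatorname{Var}_mZ=\sum[\mu_i^2(1+w_i)+w_i^2/2]\le C\Lambda^* .$$
The fourth central moment of a quadratic polynomial in normal variables is at most 15 times its squared variance. So the event $F=\{Z\le(1+\eta)^6\Lambda^*\}$ has $m(F^c)\le C/(\Lambda^*)^2$. Since $E_m|\psi|^4\le3(E_m|\psi|^2)^2$, we obtain $E_m(|\psi|^2;F^c)\le C$.

Let $\theta_0+\gamma(y)$ be any member of $\mathcal D$. The Bayes risk of the constant $\theta_0$ exceeds that of $Gy$ by $E_mT$, and so exceeds that of $\theta_0+\gamma$ by at least as much. Thus
$$\eta R\le E_m(2\gamma'\psi-|\gamma|^2)\le E_m(|\psi|^2;F^c)+2[E_m(|\gamma|^2;F)\,E_m|\psi|^2]^{1/2}.$$
For all $R$ beyond a bound depending only on $\eta$, this forces $E_m(|\gamma|^2;F)\ge1/\Lambda^*$. Therefore
$$E_{\theta_0}|\gamma|^2\ge E_m(e^{-Z}|\gamma|^2;F)\ge\exp\{-(1+\eta)^6\Lambda^*\}/\Lambda^* .$$
Hence $\liminf(\log\rho_*)/\Lambda^*\ge-1$, and Theorem 2.3 is proved.

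**3. Concluding remarks and generalizations.** We close with some consequences of the theorems and some comments on their scope.

1. Theorem 2.1 contains Cohen's theorem and does not use it. If some estimate is better than $Gy$, its average with $Gy$ has a continuous risk which is strictly smaller everywhere. So inadmissibility is equivalent to $\Gamma(\Omega)>0$ for $B=I$. With $m$ unit roots, $\det(I+C_t)$ then grows like $t^m$. Thus $J<\infty$ exactly when $\varepsilon>0$ or $m\ge3$.

2. Suppose $G$ has $m\ge1$ unit roots. Let $\Omega$ be the set where the projection of $\theta$ on the null space of $I-G$ has length at most $b\sqrt m$, for a number $b\ge1$. Then $C_t=2tb^{-2}I$. Up to factors depending only on $m$, Theorem 2.1 gives
$$\Gamma(\Omega)\asymp\begin{cases}\varepsilon+\varepsilon^{1/2}/b,&m=1,\\ b^{-2}/\log(1+\varepsilon^{-1}b^{-2}),&m=2,\\ \varepsilon+b^{-2},&m\ge3.\end{cases}$$
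For example, a slightly asymmetric smoother which reproduces only the constants can gain no more than $\varepsilon$ uniformly. It can gain an amount of order $\varepsilon^{1/2}$ wherever the grand mean is at its noise level.

3. For the diagonal matrix in Section 1 and $\theta_0=0$, (2.9) gives $\Lambda^*=(\frac16-\frac12\log\frac43)p+O(1)$, which is the exponent stated there. For $G=I$ it gives $\Lambda^*=\frac12(1-\log2)p$. Hence the minimax estimate $(1-2(p-2)/|y|^2)_+\,y$ from the family in [1] attains the best possible exponent at the origin.

4. The assumption $\log(1/\sigma)=o(R)$ in Theorem 2.3 cannot be weakened to $O(R)$. Take $\theta_0=0$ and $G=I-\frac12U$, where $U$ is a plane rotation chosen so that $\varepsilon=2^{-p/2}$. Then $G_0=\frac12I$ and $R=p/4+\varepsilon$. Let $m$ be the marginal distribution under the standard normal prior. By (2.1), each $\delta\in\mathcal D$ has $E_m|\delta-y/2|^2\le\varepsilon$. Since $dP_0/dm\le2^{p/2}$, we get $E_0|\delta-y/2|^2\le1$, and so $\rho_*/R\to1$.

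5. The factors in (2.3) are exponential in $k$, and we do not claim that this dependence is the best possible. Theorem 2.1 fixes the order of the gain when $k$ is bounded, however large $p$ may be. It does not fix that order when $k$ grows with $p$.
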